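# Source sink flows with batch capacities: faster exact algorithms and a conditionally optimal exponent for sparse graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A demand of $d$ units has to be routed between two nodes of a directed graph with $n$ nodes and $m$ arcs. Each arc charges for flow and for capacity, which is sold in batches of $C$ units. Let $k=\lfloor d/C\rfloor$. Chopra, Gilboa and Sastry solved this problem by a shortest path computation in a graph with $n^{2k+1}$ nodes and about $(n+m)^{2k+1}$ arcs. For each fixed $k\ge1$ we solve it in $O(n^{2k-1}(m+n\log n))$ operations. For sparse graphs the resulting exponent $2k$ is optimal, unless satisfiability of CNF formulas of unbounded clause width can be decided exponentially faster than by exhaustive search. For fixed $k\ge2$ and polynomially bounded integer data, we use a data structure of Alman and Vassilevska Williams to obtain time $O(n^{2k+0.999})$ at every density. For unrestricted $k$ we lower Sastry's bound of $O(n^33^n)$ to $O(2.12^n)$. The results extend to the two-facility problem with integer $d$ and $C$, with flow costs allowed.

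*Keywords:* network loading; min cost flow; exact algorithms; conditional lower bounds

## 1. Introduction

We study the one-facility one-commodity network design problem (OFOC). The input is a directed graph $G=(V,A)$, two nodes $s$ and $t$, a demand $d$ and a batch size $C$. Each arc $a$ has a price $w_a\ge0$ per batch of capacity and a price $p_a\ge0$ per unit of flow. Carrying $f$ units on $a$ therefore costs
$$\varphi_a(f)=w_a\lceil f/C\rceil+p_af.$$
The task is to find a cheapest flow of value $d$ from $s$ to $t$. Write $n=|V|$, $m=|A|$ and $d=kC+r$, where $k=\lfloor d/C\rfloor$.

Magnanti and Mirchandani [10] reduced the case without flow costs to a shortest path problem. Chopra, Gilboa and Sastry [3] proved that the general case is NP-hard. Their main algorithmic result [3, Theorem 3.1] solves it by a shortest path computation in an auxiliary graph with $n^{2k+1}$ nodes and about $(n+m)^{2k+1}$ arcs. They obtained the same result for the two-facility problem (TFOC), where single units of capacity are also sold, provided that there are no flow costs. Sastry [13] later gave an $O(n^33^n)$ algorithm for both problems, which is preferable for large $k$. We know of no better worst-case bounds.

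The auxiliary graph of [3] describes the movement of $2k+1$ tokens. Related token games were used for directed Steiner problems by Feldman and Ruhl [5], Chitnis et al. [2] and Suchý [14]. Moving one group of tokens at a time, as is usual in such games, readily gives the bound $O(n^{2k}(m+n\log n))$. We show that two tokens can be kept on a common node at all times, which saves a further factor of $n$. Our upper bounds are as follows.

| Case | Earlier algorithm | This paper |
|---|---|---|
| fixed $k\ge1$ | $(n+m)^{2k+1}$ arcs [3] | $O(n^{2k-1}(m+n\log n))$ |
| fixed $k\ge2$, polynomially bounded integer data | up to $n^{4k+2}$ arcs [3] | $O(n^{2k+0.999})$ |
| arbitrary $k$ | $O(n^33^n)$ [13] | $O(2.12^n)$ |

We also show that time $O(m^{2k-\varepsilon})$, for any one $k\ge1$ and $\varepsilon>0$, would refute the following hypothesis (see [4]).

**CNF hypothesis.** There is no $\varepsilon>0$ for which satisfiability of CNF formulas with $v$ variables and $M$ clauses, of unrestricted width, can be decided in time $2^{(1-\varepsilon)v}M^{O(1)}$.

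This hypothesis remains open after the recent subexponential algorithms for bounded clause width [11, Section 1.2]. Under it, our first bound has the optimal exponent when $m=O(n)$. We do not determine the optimal exponent for dense graphs. The second bound rests on the thin matrix product data structure of Alman and Vassilevska Williams [1], and its interest is theoretical.

Section 2 proves the lower bound. Section 3 gives the three algorithms, all of which are deterministic. Section 4 treats two or more facilities.

We assume throughout that $k\ge1$ and $0<r<C$, since in the other cases one shortest path in $G$ solves OFOC. Graphs have no parallel arcs. Running times count arithmetic operations and comparisons, except in Section 3.3, which uses a word RAM with $O(\log n)$-bit words. When $k$ is fixed, implied constants may depend on it. The notation $\tilde O$ hides powers of $\log n$.

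## 2. A lower bound for OFOC

In the *$q$-Orthogonal Vectors* problem we are given sets $U_1,\dots,U_q$, each of $N$ vectors in $\{0,1\}^M$. We must decide whether one vector can be chosen from each set so that, in every coordinate, some chosen vector is zero. The reduction in [3] uses each batch to choose one object. The following reduction chooses two objects per batch.

**Proposition 2.1.** *Fix integers $k\ge1$ and $0<r<C$. An instance of $2k$-Orthogonal Vectors can be reduced in time $O(NM)$ to an instance of OFOC with $d=kC+r$. The graph is acyclic, with $m=O(n)$ and $n=O(NM)$, and the costs are integers of size $O(M)$.*

**Proof.** Put $q=2k$. Append zero coordinates until $q-1$ divides $M-1$, and put $L=qM$. Then $q-1$ divides $L-q$.

We first build an acyclic *template*. Its nodes, in topological order, are
$$s,\ s_1,\dots,s_k,\ x_1,y_1,z_1,\ x_2,y_2,z_2,\ \dots,\ x_L,y_L,\ t_1,\dots,t_k,\ t.$$
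Its *batch arcs* are all arcs $(s,s_i)$, $(x_j,y_j)$ and $(t_i,t)$. Its *plain arcs* are
$$\begin{aligned}
&(s,x_1),\quad (y_L,t),\\
&(y_j,z_j),\quad (z_j,x_{j+1}) &&(1\le j<L),\\
&(y_j,x_{j+q}) &&(1\le j\le L-q),\\
&(s_{\lceil j/2\rceil},x_j),\quad (y_{L-q+j},t_{\lceil j/2\rceil}) &&(1\le j\le q).
\end{aligned}$$
With directions ignored, the plain arcs form a single path $P$ from $s$ to $t$. To see this, for $1\le i\le q-1$ consider the path
$$P_i:\quad s_{\lceil(i+1)/2\rceil},\ x_{i+1},z_i,y_i,\ x_{i+q},z_{i+q-1},y_{i+q-1},\ \dots,\ y_{L-q+i},\ t_{\lceil i/2\rceil}.$$
It contains $x_{j+1},z_j,y_j$ for exactly those $1\le j<L$ with $j\equiv i\pmod{q-1}$. The path $P$ begins with $s,x_1,s_1$. It then traverses $P_1,\dots,P_{q-1}$, those of even index in reverse, and ends with $t_k,y_L,t$.

Call a flow of value $d$ *regular* if every batch arc carries a multiple of $C$. Let $f^0$ equal $C$ on the batch arcs, $r$ on the forward arcs of $P$, and $C-r$ on its backward arcs. Each of the nodes $s_i,t_i,x_j,y_j$ meets one forward and one backward arc of $P$, and these balance its batch arc. Hence $f^0$ is a regular flow.

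It is the only one. If $f$ is regular, conservation along $P$ gives $f_a\equiv f^0_a\pmod C$ on every plain arc. Thus $f\ge f^0$ on the plain arcs, and by conservation also on the batch arcs. So $f-f^0$ is a nonnegative circulation in an acyclic graph, and it vanishes.

We now obtain $G$ by making labelled copies of template nodes. Write $j=(e-1)q+c$, where $1\le e\le M$ and $1\le c\le q$.

- The nodes $x_j$ and $y_j$ each have a copy labelled $(u,\sigma)$ for every $u\in U_c$ and $\sigma\in\{1,\dots,q\}$, except when both $\sigma=c$ and $u_e=1$.
- If $c<q$, the node $z_j$ has a copy labelled $\sigma$ for every $\sigma\in\{1,\dots,q\}$.
- Every other node has a single, unlabelled copy.

For a template arc $(y_j,x_{j+q})$, join two copies of its ends when their labels $u$ agree. For any other template arc, join two copies of its ends when they agree in each of the labels $u,\sigma$ that both possess. Arcs keep their type. Since $q$ is fixed, $G$ has $\Theta(NM)$ nodes and $O(NM)$ arcs.

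A regular flow in $G$ projects to a regular flow in the template, and thus to $f^0$. It therefore uses exactly one copy of each arc $(x_j,y_j)$, and no other copies of $x_j$ or $y_j$. As $f^0$ is positive on every plain arc, the used label $u$ depends only on $c$, and the used label $\sigma$ depends only on $e$. This selects one vector from each set. In coordinate $e$, the vector selected from $U_\sigma$ is zero. Conversely, a solution of the vector problem, together with a suitable $\sigma$ for each coordinate, selects a copy of the template in $G$. This copy carries a regular flow.

Finally, number the template nodes consecutively from $0$ to $B$ in the order above. Let $\ell_a$ be the difference between the numbers of the head and tail of $a$. Set $(w_a,p_a)=(0,\ell_a)$ on plain arcs and $(w_a,p_a)=(C\ell_a,0)$ on batch arcs. Every flow of value $d$ costs at least $\sum_a\ell_af_a=Bd$, with equality exactly when it is regular. ∎

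**Corollary 2.1.** *Fix integers $k\ge1$ and $0<r<C$, and let $\varepsilon>0$. Under the CNF hypothesis, OFOC with $d=kC+r$ cannot be solved in time $O(m^{2k-\varepsilon})$, even on acyclic graphs with $m=O(n)$ and polynomially bounded integer costs.*

**Proof.** We may assume $\varepsilon<1$. Following Williams [15], divide the $v$ variables into $2k$ groups of equal size, adding dummy variables if necessary. Represent each assignment to a group by the vector that has a zero for each clause it satisfies. This gives an equivalent instance of $2k$-Orthogonal Vectors with $N=O(2^{v/2k})$. By Proposition 2.1, the supposed algorithm would solve it in time $2^{(1-\varepsilon/2k)v}M^{O(1)}$. ∎

## 3. Algorithms for OFOC

The algorithms use only the following properties of the arc costs.

- **(A1)** $\varphi_a$ is nondecreasing and subadditive, and $\varphi_a(0)=0$.
- **(A2)** $\varphi_a$ is concave on every interval $[lC,(l+1)C]$, $l=0,1,\dots$
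- **(A3)** $\varphi_a(f+C)=\varphi_a(f)+\varphi_a(C)$.

Property (A3) is needed only in Section 3.4.

Delete the nodes that lie on no walk from $s$ to $t$, and add an arc $(t,s)$ of cost zero if it is absent. This makes $G$ strongly connected. The problem is unchanged, because cancelling cycles does not increase the cost and an acyclic flow does not use $(t,s)$. Let $D^y(u,v)$ be the distance from $u$ to $v$ under the arc lengths $\varphi_a(y)$.

### 3.1. Optimal flows and tokens

This subsection restates the structural results of [3, Section 3]. We include proofs because our costs are more general. An arc is *free* if its flow is not a multiple of $C$.

**Proposition 3.1.** *There is an acyclic optimal flow $f$ whose free arcs, with directions ignored, form a path $P$ from $s$ to $t$. Modulo $C$, the flow is $r$ on the forward arcs of $P$ and $C-r$ on its backward arcs. Moreover, $f$ is a sum of $k$ path flows of value $C-r$ and $k+1$ path flows of value $r$, all from $s$ to $t$.*

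**Proof.** Take any feasible flow and cancel its cycles. Keep the unused arcs at zero, and confine every other arc to an interval $[lC,(l+1)C]$ containing its flow. This defines one of finitely many polytopes of acyclic flows of value $d$. By (A2), some vertex of this polytope costs no more than the given flow. Hence an optimum is attained at such a vertex $f$.

The free arcs of $f$ contain no undirected cycle, since flow could be pushed around it in either direction. Both $s$ and $t$ meet a free arc, and no other node meets exactly one. The free arcs therefore form a path $P$ from $s$ to $t$, and conservation gives their residues.

Let $\chi$ be the signed incidence vector of $P$, and put $g=(f-r\chi)/C$. Then $g$ and $g+\chi$ are nonnegative integer flows of values $k$ and $k+1$, supported on arcs used by $f$. Since $f=(C-r)g+r(g+\chi)$, decomposing them into paths completes the proof. ∎

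Take $2k+1$ tokens, of which $k$ have load $C-r$ and $k+1$ have load $r$. A *position* $Q\in V^{2k+1}$ specifies a node for each token. Let $Q_s$ and $Q_t$ be the positions with all tokens at $s$ and at $t$, respectively. For a nonempty set $S$ of tokens with total load $y$, put $D_S=D^y$.

A *move* takes a set $S$ of tokens lying on a common node $u$ to a node $v$, at cost $D_S(u,v)$. Let $K(D)$ be the graph whose nodes are the positions and whose arcs are the moves.

**Proposition 3.2.** *The distance from $Q_s$ to $Q_t$ in $K(D)$ equals the optimal cost, and a shortest path yields an optimal flow.*

**Proof.** Given a path in $K(D)$, route the load of each move along a shortest path in $G$. By subadditivity, the resulting flow costs at most the length of the given path.

Conversely, assign the tokens to the paths of Proposition 3.1, and process the arcs used by $f$ in topological order of their tails. When arc $a$ is processed, all tokens whose paths contain $a$ are at its tail. They can be moved together at cost at most $\varphi_a(f_a)$. ∎

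### 3.2. An algorithm for fixed $k$

We show that positions with $2k+1$ distinct nodes are unnecessary. Section 3.3 needs this fact for rounded costs as well. We therefore allow any *monotone family* $D$. This means that the matrices $D_S$ are nonnegative, have zero diagonal, and satisfy $D_S\le D_{S'}$ whenever $S\subseteq S'$. The family of Section 3.1 is monotone by (A1).

For a token $i$, let $\bar D_{\{i\}}$ be the shortest path closure of $D_{\{i\}}$. For larger sets define, entrywise,
$$\bar D_{\{i,j\}}=\min\{D_{\{i,j\}},\ \bar D_{\{i\}}+\bar D_{\{j\}}\},\qquad \bar D_S=D_S\quad(|S|\ge3).$$
The nodes of the graph $H(D)$ are the positions that occupy at most $2k$ nodes of $G$. Its arcs are the following moves, with lengths given by $\bar D$.

- A *slide* moves a set $S$ while the tokens outside $S$ occupy at most $2k-1$ nodes. We allow the trivial slide with $u=v$.
- A *jump* moves one token to the node of another token.

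A *line* $\Lambda$ consists of a nonempty set $S$ and a placement of the other tokens on at most $2k-1$ nodes. Write $\Lambda(v)$ for the position obtained by placing $S$ at $v$. The slides are then the arcs $(\Lambda(u),\Lambda(v))$. There are $O(n^{2k})$ nodes, $O(n^{2k})$ jumps and $O(n^{2k-1})$ lines, and each node lies on $O(1)$ lines.

Put $h=2(2k+1)n$. In the next proof a token waits until it is needed, as in the accelerated game of [14]. The additional point is that a new pair of tokens can be formed at the moment when the old pair is broken.

**Lemma 3.1.** *Let $D$ be a monotone family and let $Q$ be a node of $H(D)$. The distance from $Q_s$ to $Q$ is the same in $H(D)$ and in $K(D)$. In both graphs it is attained with at most $h$ arcs.*

**Proof.** Every arc of $H(D)$ can be replaced by a walk of equal length in $K(D)$. This gives one inequality.

For the other, choose among the shortest walks from $Q_s$ to $Q$ in $K(D)$ one that minimizes the sum of $|S|$ over its moves. Suppose that a token returns to a node it has already occupied. We can let it wait there, removing it from the intervening moves and discarding empty moves. By monotonicity the length does not increase, which contradicts our choice. Thus each token takes part in at most $n-1$ moves, and the walk has at most $h$ arcs.

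We claim that, starting at any node of $H(D)$, any set $S$ with $|S|\ge2$ can be *gathered* at any node $v$ without moving other tokens. This takes at most $|S|$ arcs of $H(D)$ and costs at most $\sum_{l\in S}\bar D_{\{l\}}(u_l,v)$, where $u_l$ is the current node of token $l$.

To prove the claim, let $i$ and $j$ be two tokens that currently share a node. If $S=\{i,j\}$, slide them together. Otherwise $S$ contains a token $l\notin\{i,j\}$. Moving $l$ to $v$ is a slide, because $i$ and $j$ remain together. The other members of $S$ then jump to $l$.

Now go through the moves of the chosen walk that have $|S|\ge2$, in order. For each one, gather $S$ at the starting node of the move and then make the move, which is a slide. At the end, gather two tokens that share a node in $Q$ at that node, and slide the others to their destinations one at a time.

In the original walk, a token $l$ that travels alone from $u$ to $v$ pays at least $\bar D_{\{l\}}(u,v)$. These payments cover all gatherings and final slides, so the new walk is no longer than the old one. It has at most $2(2k+1)(n-1)+2k+1\le h$ arcs. ∎

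**Theorem 3.1.** *For each fixed $k\ge1$, OFOC can be solved in $O(n^{2k-1}(m+n\log n))$ operations.*

**Proof.** For the family of Section 3.1 we have $\bar D=D$. This is clear for single tokens. For two tokens of equal load $y$, subadditivity gives $D^{2y}\le2D^y$. For unequal loads, (A2) gives $D^y\ge(y/C)D^C$ when $0\le y\le C$, and hence $D^C\le D^r+D^{C-r}$.

Consider a line whose moving set has load $y$. We may replace its slides by a copy of $G$ with arc lengths $\varphi_a(y)$, without changing any distance. After this is done for every line, the graph has $O(n^{2k})$ nodes and $O(n^{2k-1}m+n^{2k})$ arcs. The jump lengths $D^r$ and $D^{C-r}$ can be computed in $O(n(m+n\log n))$ operations.

Dijkstra's algorithm with Fibonacci heaps [7] now finds a shortest path from $Q_s$ to $Q_t$ within the stated bound. By Lemma 3.1 and Proposition 3.2, this path yields an optimal flow. ∎

For illustration, take the instance in [3, Fig. 2], where $d=17$, $C=10$ and the loads are $3,7,7$. The solution given there corresponds to the path
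$$(s,s,s),\ (1,1,s),\ (1,1,2),\ (2,1,2),\ (t,1,t),\ (t,t,t)$$
of length $20+14+0+20+14=68$. The third move is a jump, and no position occupies three distinct nodes.

### 3.3. A faster algorithm for dense graphs

For dense graphs, Theorem 3.1 spends $n^2$ operations on each line. A fast min-plus product does not remove this cost directly, because the distances along a line become known one at a time. We shall organize the search into $O(n^2)$ rounds and share work among many lines. We use the following result.

**Thin products** (Alman and Vassilevska Williams [1, Theorem 3]). *Let $n\ge F^{18}$. An $n\times F$ matrix $X$ and an $F\times n$ matrix $Y$, with integer entries of absolute value $n^{O(1)}$, can be preprocessed deterministically in time $O(n^2/F^{0.063})$. Any entry of $XY$ can then be computed in time $O(F^{0.437})$.*

Fix $k\ge2$, and put $R=(h+1)^2$ and $J=\lceil\log_2(3R)\rceil$. All distances in this subsection are measured from $Q_s$.

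Let $\ell$ be the arc lengths of $H(D)$, for a monotone family with polynomially bounded integer entries. A *reweighting* of $\ell$ assigns to each arc $e=(Q,Q')$ a length
$$\rho(e)=(\lambda\ell(e)+\mu)+\pi(Q)-\pi(Q')\ \ge\ 1,$$
where $\lambda$, $\mu$ and the values of $\pi$ are polynomially bounded integers. For $j\ge0$ define
$$c_j(e)=\Big\lfloor\frac{\lambda\ell(e)+\mu}{2^j}\Big\rfloor+\Big\lfloor\frac{\pi(Q)}{2^j}\Big\rfloor+\Big\lfloor\frac{-\pi(Q')}{2^j}\Big\rfloor .$$
A *class* is a pair of integers $(j,c)$ with either $j=0$ and $1\le c\le6J+1$, or $j\ge1$ and $3J\le c\le6J+1$. It contains the arcs with $c_j(e)=c$. Only the $O(\log^2n)$ classes with $j=O(\log n)$ can be nonempty.

Every arc belongs to a class. Indeed, take the least $j$ with $c_j(e)\le6J+1$. If $j\ge1$, then $6J+2\le c_{j-1}(e)\le2c_j(e)+3$, so $c_j(e)\ge3J$.

Let $\tilde\rho(e)$ be the least value of $c2^j$ over the classes containing $e$. We have $c2^j\le\rho(e)<(c+3)2^j$, with equality on the left when $j=0$. Hence
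$$(1-1/J)\rho\le\tilde\rho\le\rho.\tag{1}$$

**Lemma 3.2.** *If $k\ge2$ and all distances under a reweighting $\rho$ are less than $3R$, then all distances under $\tilde\rho$ can be computed in time $\tilde O(n^{2k+1-1/900})$.*

**Proof.** Give $Q_s$ the label $0$ and run rounds $i=1,\dots,3R$. In round $i$, for each class $(j,c)$, follow the arcs of that class that leave nodes labelled $i-c2^j$. Give their unlabelled heads the label $i$. This breadth-first search computes the required distances. Since $c2^j\ge1$, all tails to be processed in a round are known when it starts.

Jumps are handled directly, in total time $\tilde O(n^{2k})$. For slides we treat each class and each moving set $S$ separately, so fix both. The slide $(\Lambda(u),\Lambda(v))$ belongs to the class exactly when an equation of the form
$$\alpha(u,v)+\beta(\Lambda,v)=\gamma(\Lambda,u)\tag{2}$$
holds. Its three terms are known, polynomially bounded integers. Put $\nu=\lfloor n^{1/1800}\rfloor$. We may assume that $n$ is large.

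*Choice of a prime.* As in [1], we work modulo a prime chosen with the help of matrix multiplication. For a prime $q\in(\nu^{51}/2,\nu^{51}]$, call $(\Lambda,u,v)$ a *candidate* if (2) holds modulo $q$. Call a candidate *false* if (2) fails over the integers.

The interval contains $\Omega(\nu^{51}/\log n)$ primes, and only $O(1)$ of them divide a given nonzero integer of polynomial size. Some prime therefore has $\tilde O(n^{2k+1}/\nu^{51})$ false candidates. The true candidates are the same for all primes, so it suffices to choose a prime with the fewest candidates.

To count candidates, divide the lines into groups of at most $n$. For each prime, group and pair of residues of $\alpha$ and $\beta$, one product of $n\times n$ zero-one matrices counts the corresponding nodes $v$ for every $(\Lambda,u)$. With Strassen's algorithm, all counts take time $O(\nu^{153}n^{2k-2}n^{2.81})=O(n^{2k+0.9})$.

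*Records.* Divide $V$ into $O(n/\nu^{49})$ blocks of at most $\nu^{49}$ nodes. For each line $\Lambda$ and block $W$ we keep a *record*. It holds the set $L$ of nodes $v\in W$ for which $\Lambda(v)$ has not yet been reached by a slide of this line and class. The other heads are already labelled and can be ignored. The record also holds an earlier value $L'\supseteq L$ of this set, and a list of $L'\setminus L$.

To *refresh* a group of at most $n$ records with the same block $W$, set $L'=L$ in each. Form a zero-one matrix $X$ with a row for each record and a column for each $(v,\xi)\in W\times\mathbb Z_q$. Its entry is $1$ when $v\in L'$ and $\beta(\Lambda,v)\equiv\xi$. For each $\zeta\in\mathbb Z_q$, form a zero-one matrix $Y_\zeta$ whose entry in row $(v,\xi)$ and column $u$ is $1$ when $\alpha(u,v)+\xi\equiv\zeta$.

Pad these matrices with zeros and preprocess every pair $(X,Y_\zeta)$ as a thin product with $F=\nu^{100}$. Refreshing the group takes time $O(\nu^{51}n^2/\nu^{6.3})=O(n^2\nu^{45})$. All records are refreshed before the first round.

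*Queries.* To follow the slides leaving $\Lambda(u)$, we query every record of $\Lambda$. The schedule below ensures that $|L'\setminus L|<\nu^{47}$ at the start of each query.

For $\zeta\equiv\gamma(\Lambda,u)$, the entry $(\Lambda,u)$ of $XY_\zeta$ counts the candidates $(\Lambda,u,v)$ with $v\in L'$. We compute it in time $O(\nu^{43.7})$, and subtract the candidates with $v\in L'\setminus L$ in time $O(\nu^{47})$. If the result is zero, there is nothing to do. Otherwise we scan $L$, follow the slides that satisfy (2), and remove their heads from $L$.

*Schedule.* Each round is divided into passes. In a pass, each record with pending queries answers them until none remains or $|L'\setminus L|\ge\nu^{47}$. The records in the latter condition are then refreshed in groups of $n$, with at most one incomplete group per block.

After initialization, a record is refreshed at most $\nu^2$ times in the whole search. Each round therefore has $O(\nu^2)$ passes. For a given block there are $O(n^{2k-2}\nu^2)$ complete groups in all, and $O(R\nu^2)=O(n^2\nu^2)$ incomplete ones. Since $k\ge2$, the first bound covers both.

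*Running time.* The refreshes take time
$$O\big((n/\nu^{49})\cdot n^{2k-2}\nu^2\cdot n^2\nu^{45}\big)=O(n^{2k+1}/\nu^2).$$
Each pair $(\Lambda,u)$ is processed at most once, so there are $O(n^{2k+1}/\nu^{49})$ queries. Apart from scans, they take time $O(n^{2k+1}/\nu^2)$.

A scan takes time $O(\nu^{49})$. It either removes a node from a record or meets a false candidate that no other scan meets. Thus there are $O(n^{2k})+\tilde O(n^{2k+1}/\nu^{51})$ scans, and they take time $\tilde O(n^{2k+1}/\nu^2)$. Summing over the classes and moving sets proves the lemma. ∎

It remains to recover exact distances. We use cost scaling [8] and repeated reweighting by approximate distances, an idea of Klein and Subramanian [9] (see also [12]). The reweighting below keeps every arc length at least $1$, as Lemma 3.2 requires.

**Theorem 3.2.** *For each fixed $k\ge2$, OFOC with integer data bounded by a polynomial in $n$ can be solved deterministically in time $O(n^{2k+0.999})$.*

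**Proof.** Let $D$ be the family of Section 3.1. Each family $\lfloor D/2^i\rfloor$ is monotone. Let $\ell_i$ and $\delta_i$ be the arc lengths and distances in $H(\lfloor D/2^i\rfloor)$. The matrices defining $\ell_i$ can be computed in time $O(n^3)$. For some $i=O(\log n)$ we have $\delta_i=0$, so it suffices to compute $\delta_i$ from $\delta_{i+1}$.

We have $2\lfloor D/2^{i+1}\rfloor\le\lfloor D/2^i\rfloor\le2\lfloor D/2^{i+1}\rfloor+1$. The first inequality gives $\ell_i\ge2\ell_{i+1}$. Apply the second to a shortest path with at most $h$ arcs in $K(\lfloor D/2^{i+1}\rfloor)$. By Lemma 3.1, this gives $\delta_i\le2\delta_{i+1}+h$.

For $e=(Q,Q')$ put
$$\rho_0(e)=(h+1)\big(\ell_i(e)+2\delta_{i+1}(Q)-2\delta_{i+1}(Q')\big)+1.$$
This is at least $1$, so $\rho_0$ is a reweighting of $\ell_i$. Let $\tau_0$ denote its distances. By Lemma 3.1, every node has an $\ell_i$-shortest path with at most $h$ arcs. Therefore
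$$\lfloor\tau_0/(h+1)\rfloor=\delta_i-2\delta_{i+1},\qquad \tau_0<R.\tag{3}$$

For $j=0,\dots,J-1$, let $\sigma_j$ denote the distances under $\tilde\rho_j$, and put
$$\rho_{j+1}(e)=2\rho_j(e)+\sigma_j(Q)-\sigma_j(Q').$$
The triangle inequality gives $\rho_{j+1}\ge2\rho_j-\tilde\rho_j\ge\rho_j\ge1$. By (1), the distances $\tau_j$ under $\rho_j$ satisfy
$$\tau_{j+1}=2\tau_j-\sigma_j\le(1+1/J)\tau_j.$$
Thus $\tau_j<3R$ for all $j\le J$. Since $2^J=O(n^2)$, all numbers remain polynomially bounded. Hence every $\rho_j$ is a reweighting of $\ell_i$, and Lemma 3.2 computes every $\sigma_j$.

Unrolling the recurrence gives
$$\tau_0=\sum_{j=0}^{J-1}2^{-j-1}\sigma_j+2^{-J}\tau_J.$$
The last term lies in $[0,1)$, so the integer $\tau_0$ is obtained by rounding the sum upward. Equation (3) then gives $\delta_i$.

Altogether we apply Lemma 3.2 $O(\log^2n)$ times, which is within the stated bound because $1/900>0.001$. At the last scale, $i=0$, we use $\tau_0$ to trace a $\rho_0$-shortest path backward from $Q_t$. It is also $\ell_0$-shortest and has at most $h$ arcs, and each step examines $O(n)$ entering arcs. By Lemma 3.1 and Proposition 3.2 it yields an optimal flow. ∎

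### 3.4. An algorithm for arbitrary $k$

For large $k$ we assemble the flow in an order that need not follow its direction. We use a theorem of Fomin and Høie [6]: for every $\varepsilon>0$ and all sufficiently large $n$, an $n$-node graph of maximum degree at most three has pathwidth at most $(1/6+\varepsilon)n$. That is, there is a sequence of node sets, called bags, each of size at most $\omega=\lfloor(1/6+\varepsilon)n\rfloor+1$. Every edge lies in some bag, and the bags containing any given node form a nonempty interval of the sequence.

**Theorem 3.3.** *OFOC can be solved in $O(2.12^n)$ operations, with an implied constant independent of $k$.*

**Proof.** A *shipment* sends an amount $y\in\{r,C-r,C\}$ from a node $u$ to a node $v$, at price $D^y(u,v)$. Suppose that a collection of shipments has the net effect of sending $d$ units from $s$ to $t$. By (A1), it gives a feasible flow that costs at most its total price.

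Take $f$ and $P$ from Proposition 3.1. Call an interior node of $P$ a *turn* if its two arcs in $P$ both enter it or both leave it. The turns cut $P$ into directed paths. On each of these, the residue of $f$ is constant and equals $r$ or $C-r$. Represent the residue on each such path by one shipment.

The two residues at a turn add up to $C$. Hence the integer vector $(\lfloor f_a/C\rfloor)_{a\in A}$ has imbalance $\pm1$ at each turn, and is balanced at all other nodes except possibly $s$ and $t$. Its support is acyclic, so it decomposes into unit paths whose ends are turns, $s$ or $t$, with each turn an end of exactly one path. Represent each of these paths by a shipment of amount $C$. By (A3), the total price of all the shipments is at most the cost of $f$.

Set aside the shipments of amount $C$ that go directly from $s$ to $t$. At most $2n$ shipments remain, and none enters $s$ or leaves $t$. Each turn is an end of exactly three of them. Their contributions to its balance are $r$, $C-r$ and $-C$, or the negatives of these numbers.

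Join two turns when a shipment connects them, and regard all other nodes of $V$ as isolated. This graph has maximum degree at most three. Take a sequence of bags as above, assign each shipment to a bag containing those of its ends that are turns, and make the shipments in the order of their bags. At any time, every turn with some but not all of its shipments made lies in the current bag. Consequently, the vector $b$ of net amounts received always satisfies the following conditions.

1. For $v\ne s,t$ we have $b(v)\in\{0,\pm r,\pm(C-r),\pm C\}$, and at most $\omega$ of these values are nonzero.
2. We have $-b(s)=ir+j(C-r)$ for some integers $0\le i,j\le2n$, and $\sum_vb(v)=0$.

Form a graph on all vectors satisfying these conditions, with an arc for every shipment that leads from one such vector to another. The length of the arc is the price of the shipment. Call $b$ *final* if it vanishes outside $\{s,t\}$ and $d-b(t)=lC$ for an integer $l\ge0$. Stopping at such a vector costs a further $lD^C(s,t)$.

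Every path from $0$ to a final vector gives a feasible flow of no greater cost. We have also exhibited such a path whose cost is at most the optimum. A shortest path computation therefore solves the problem. It takes $n^{O(1)}\binom n\omega6^\omega$ operations. As $\varepsilon\to0$, the base of this exponential tends to $(6^7/5^5)^{1/6}<2.116$, so a sufficiently small fixed $\varepsilon$ gives the theorem. For the finitely many $n$ not covered by [6], take $\omega=n$. ∎

## 4. Two or more facilities

Let $d$ and $C$ be integers. In TFOC, arc $a$ offers single units of capacity at price $w_a^1\ge0$ and batches of $C$ units at price $w_a^2\ge0$. The algorithms in [3, 13] are stated for zero flow costs. We allow flow costs $p_a\ge0$. We also consider the *multi-facility problem*, in which an arc may offer further facilities, at nonnegative prices, whose capacities are multiples of $C$. Capacities above $(k+1)C$ can be truncated, so we may assume that each arc offers at most $k+2$ types.

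**Proposition 4.1.** *Proposition 2.1 and Corollary 2.1 also hold for TFOC with zero flow costs.*

**Proof.** Use the same graph. Set $(w_a^1,w_a^2)=(\ell_a,C\ell_a)$ on plain arcs and $w_a^1=w_a^2=C\ell_a$ on batch arcs. Every solution costs at least $Bd$, and equality forces its flow to be regular. The flow constructed from a solution of the vector problem is integer and regular, so it attains equality. ∎

**Theorem 4.1.** *Let $d$ and $C$ be integers, and allow nonnegative flow costs. Theorems 3.1 and 3.2 hold for the multi-facility problem, under their stated assumptions on $k$ and on the data. Theorem 3.3 holds for TFOC.*

**Proof.** Let $W_a(l)$ be the least price of a capacity of at least $lC$ on arc $a$, bought without the unit facility. If the unit facility may be bought in fractional amounts, the cost of carrying $f$ units is
$$\varphi_a(f)=p_af+\min_{l\ge0}\big(W_a(l)+w_a^1\max\{f-lC,0\}\big).$$
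This is a lower bound on the true cost, and it equals the true cost when $f$ is an integer.

The function $\varphi_a$ vanishes at zero and is nondecreasing. It is subadditive because purchases can be combined. Between consecutive multiples of $C$ it is a minimum of affine functions, and hence concave. Thus (A1) and (A2) hold. For fixed $k$, each value $\varphi_a(f)$ with $f\le d$ can be computed in constant time.

For TFOC we have $W_a(l)=lw_a^2$. For $0\le y<C$, the formula becomes
$$\varphi_a(lC+y)=p_a(lC+y)+l\min\{Cw_a^1,w_a^2\}+\min\{yw_a^1,w_a^2\},$$
so (A3) holds as well.

The algorithms of Section 3 therefore find a flow minimizing $\sum_a\varphi_a(f_a)$ in the respective cases. They route only integer amounts, and cancelling cycles preserves integrality. The true cost of the resulting flow thus equals the lower bound, so the flow is optimal. ∎
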